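# The Precision Region of Quantized Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantized personalized federated learning, clients with different memory budgets jointly train models whose weights take a few learned values. Existing guarantees concern stationary points of a relaxed objective. We ask how much extra precision each client needs before an efficient algorithm can match the *global* optimum of the hard-quantized problem. For smooth, strongly convex losses with arbitrary data heterogeneity, the answer is a harmonic-mean inequality that involves all clients at once. Inside the resulting region, polylogarithmically many gradient queries suffice. Outside it, exponentially many are necessary. For weak coupling, the inner and outer bounds have the same leading constant. As a consequence, precision is transferable between clients: if only a fraction $\rho$ of them is quantized, each saves asymptotically $\frac12\log_2(1/\rho)$ bits per weight at the best coupling strength. The saving disappears both for local training and for a single shared model. For one-bit benchmarks we determine the threshold at every coupling strength. We also determine, within a constant number of bits, the further price of learning many centers in polynomial time.

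## 1 Introduction

In personalized federated learning (FL), $n$ clients hold different losses $f_1,\dots,f_n$ on $\mathbb R^d$, and each wants its own model. A common formulation [3, 4] ties these models to a global model $w$:

$$F(x_1,\dots,x_n):=\min_{w}\frac1n\sum_{i=1}^nF_i(x_i,w),\qquad F_i(x,w):=f_i(x)+\frac\lambda2\|x-w\|^2.\tag{1}$$

Ozkara, Singh, Data and Diggavi [1] add a resource constraint: the weights of $x_i$ may take only $m_i$ values, called centers, which are also learned. They show that their algorithm, QuPeL, approaches stationarity for a relaxed objective, up to an error that grows with data heterogeneity.

This leaves two questions. First, how good are the hard-quantized models that are actually deployed? Second, the experiments of [1] show 2-bit clients improving when their partners receive more bits. Can the precision of one client provably substitute for that of another?

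We study both questions through one problem. Client $i$ may deploy $M_i\ge m_i$ centers, and together the deployed models must match the best models with $m_i$ centers. Put $r_i=(M_i-1)/(m_i-1)$, so that client $i$ spends about $\log_2r_i$ extra bits per weight. The *precision region* is the set of ratios $(r_1,\dots,r_n)$ for which this can be done efficiently.

### 1.1 Our Contributions

Let $f_i$ be $\mu_i$-strongly convex and $L_i$-smooth.

- **The precision region (Theorem 2).** The region is described by
$$\frac1n\sum_{i=1}^n\frac{\lambda}{\lambda+\mu_i-\pi^2L_i/(12r_i^2)}<1,$$
with all denominators positive. This description is exact up to an additive constant and a factor $\sqrt{1+\lambda/L_i}$ in each $r_i$. Across the boundary, the query complexity jumps from polylogarithmic to exponential in $d$.

- **The value of resource-rich partners (Theorem 3).** Suppose the clients share curvature bounds $\mu,L$, and let $\kappa=L/\mu$. If all are quantized with a common ratio, they need $r\ge\pi\sqrt{\kappa/12}-1$. If only a fraction $\rho$ is quantized, the threshold at the best coupling is $\pi\sqrt{\rho\kappa/12}+O(1)$. For $m_i=2$ we find the threshold for every $\lambda$, using rounding that is correlated across clients.

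- **The price of learning many centers (Theorem 4).** A deterministic, linearly convergent algorithm runs in time polynomial in the number of centers as well. For a single client it uses
$$\tfrac12\log_2\kappa+\tfrac12\log_2\min\{\kappa,\log_2(2d/m)\}+O(1)$$
extra bits. We prove a matching lower bound for large $m$.

The results concern the objective (1) and make no claim about test accuracy. As in [1], training and communication use full precision. Unlike [1], we assume strong convexity. This assumption cannot simply be dropped: by Theorem 2, no finite ratio suffices for all smooth convex losses.

### 1.2 Related Work

**Personalized federated learning.** Without quantization, the complexity of (1) was studied by Hanzely et al. [5]. QuPeL [1] and its successor QuPeD [2] are the closest works to ours. Both learn client-specific centers and prove stationarity bounds. We know of no earlier global guarantee for their problem, or of a proved trade-off between the precisions of different clients.

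**Learning quantized models.** Earlier analyses treat critical points of regularized objectives [7, 8], or compare with real-valued models up to a quantization error [6, 9, 10]. For regression with few distinct weights, Roulet et al. [11] give a conditional gradient method whose subproblem is one-dimensional $k$-means. Our local loop is related to it. Their recovery guarantee, for a projected gradient method, needs a planted model and a near-isometry. Trading a relaxed constraint for optimality is established in sparse optimization [12, 13], where Lin, Mirrokni and Woodruff [14] prove a conditional lower bound in terms of the condition number.

**Techniques.** We use several known ideas.

- Spending curvature to strengthen a relaxation goes back to Hammer and Rubin [15].
- Averaging independent samples is Maurey's method, as used in [12].
- Our scalar quantizer is a dithered compander [16]. Feng et al. [17] give an unbiased one for Gaussian inputs.
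- Guessing a mean by sampling and enumeration follows Inaba et al. [18].
- The lower bounds hide a good solution from the oracle, as in [19, 20].

### 1.3 Paper Organization

Section 2 defines the problem. Sections 3 and 4 give the centralized and federated algorithms and their guarantees. Sections 5–8 prove the theorems. Two rounding claims are proved in the appendices.

## 2 Problem Formulation

Let $\mathcal Q_m\subset\mathbb R^d$ be the set of vectors with at most $m$ distinct coordinates, and let $\mathcal Q_\infty=\mathbb R^d$. A *quantized* client has $2\le m_i\le M_i<\infty$. A *full-precision* client has $m_i=M_i=r_i=\infty$. We take $\lambda>0$ and make one assumption.

**A.1** *(Curvature):* Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with known $0<\mu_i\le L_i$.

Define
$$\mathrm{OPT}=\min\{F(y):y_i\in\mathcal Q_{m_i}\text{ for all }i\},\qquad \Delta=F(0)-\min F.$$
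We exclude the trivial case $\Delta=0$. For $\epsilon\in(0,1)$, an *$\epsilon$-solution* is a tuple with $\hat x_i\in\mathcal Q_{M_i}$ and $F(\hat x)\le\mathrm{OPT}+\epsilon\Delta$.

A query returns $f_i(x)$ and $\nabla f_i(x)$. Randomized algorithms must succeed with probability at least $3/4$ on every instance. A *profile* fixes $n$, $\lambda$ and all $(\mu_i,L_i,m_i,M_i)$.

- A profile is **tractable** if, for every $\epsilon$, an $\epsilon$-solution can be found with $\operatorname{polylog}d$ queries and $d\operatorname{polylog}d$ real-number operations.
- It is **intractable** if, for some $\epsilon,c>0$ and all large $d$, finding an $\epsilon$-solution takes at least $e^{cd}$ queries, even with unlimited computation and communication.

**Notation.** Put $\bar L=\lambda+\max_iL_i$, $\underline\mu=\min_i\mu_i$ and $K=\bar L/\underline\mu$. For a tuple $e$ of vectors or scalars, let $\bar e$ be its mean and $\|e\|_n^2=\frac1n\sum_i\|e_i\|^2$. Let
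$$q_\mu(e)=\frac1n\sum_i\big(\mu_i\|e_i\|^2+\lambda\|e_i-\bar e\|^2\big),$$
and define $q_L$ likewise. Then $F(x+e)$ exceeds its linearization at $x$ by an amount between $\frac12q_\mu(e)$ and $\frac12q_L(e)$. In particular, $F$ is $\underline\mu$-strongly convex and $\bar L$-smooth in $\|\cdot\|_n$. Also,
$$\frac1n\sum_iF_i(x_i,w)=F(x)+\frac\lambda2\|w-\bar x\|^2.\tag{2}$$

We write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$, and $\Pi_{\mathcal Y}$ for a nearest-point map onto $\mathcal Y$. Computing $\Pi_{\mathcal Q_m}$ is one-dimensional $m$-means, which is solved exactly in $O(d\log d+md)$ operations [21].

**Definition 1.** A nonempty closed set $\mathcal Y\subseteq\mathbb R^d$ is *$(M,k)$-roundable* if, for every finitely supported random $Y\in\mathcal Y$ and every $u\in\mathbb R^d$,
$$\operatorname{dist}(u,\mathcal Q_M)^2\le\|u-\mathbb EY\|^2+\frac1k\operatorname{Var}Y.\tag{3}$$

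Inequality (3) holds whenever some random $Z\in\mathcal Q_M$ has $\mathbb EZ=\mathbb EY$ and $\operatorname{Var}Z\le\operatorname{Var}Y/k$.

## 3 Centralized Model Quantization Training

### 3.1 Description of the Algorithm

The algorithm maintains an average of models from a benchmark set $\mathcal Y$ and quantizes it once, at the end. It also outputs a *witness* $z$. Any benchmark model that beats the output will have to lie near $z$.

> **Algorithm 1: Centralized training with a witness**
>
> **Input:** a $\mu$-strongly convex, $L$-smooth $f$; a set $\mathcal Y$; a budget $M$; parameters $\gamma,\nu\ge0$ with $\gamma+\nu<\mu$; a step count $\tau$.
>
> 1. Set $\beta=\mu-\nu$, $\eta=(\beta-\gamma)/L$ and $x^0=z^0=\Pi_{\mathcal Y}(0)$.
> 2. For $t=0,\dots,\tau-1$:
>    - $y^t=\Pi_{\mathcal Y}\big(x^t-\nabla f(x^t)/\beta\big)$
>    - $x^{t+1}=(1-\eta)x^t+\eta y^t$
>    - $z^{t+1}=(1-\eta)z^t+\eta x^t$
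>
> **Output:** $\hat x=\Pi_{\mathcal Q_M}\big(x^\tau-\nabla f(x^\tau)/L\big)$ and $z=z^\tau$.

### 3.2 Convergence Result

**Theorem 1.** *If $\mathcal Y$ is $(M,k)$-roundable and $\gamma=L/k$, then for every $y\in\mathcal Y$,*
$$f(\hat x)+\frac\nu2\|y-z\|^2\le f(y)+e^{-\eta\tau}\Big(\frac{\|\nabla f(0)\|^2}{L}+4L\|y\|^2\Big).\tag{4}$$
*The following sets are $(M,k)$-roundable:*

*(i) $\mathcal Y=c^d$, for any nonempty codebook $c\subset\mathbb R$ with $|c|\le m$, if $r=\frac{M-1}{m-1}>6$ and $k=12(r-6)^2/\pi^2$.*

*(ii) $\mathcal Y=\mathcal Q_m$, if $m\le d$, $k\ge1$ and, with $\ell=\log_2(2d/m)$,*
$$M\ge\min\Big\{\lceil k\rceil(m-1)+1,\ \ 6m\sqrt{k\min\{k,\ell\}}\Big\}.$$

*(iii) $\mathcal Y=\mathbb R^d$, if $M=k=\infty$.*

Thus rounding uses up $\gamma$ of the curvature $\mu$. The remainder can be spent on locating the benchmark, and this is the resource that clients will share.

## 4 Personalized Quantization for FL

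For $\gamma\in\mathbb R_{\ge0}^n$, let $\mathsf H(\gamma)$ be the harmonic mean of the numbers $\mu_i+\lambda-\gamma_i$ if all are positive, and let $\mathsf H(\gamma)=0$ otherwise. We say that $\gamma$ has *margin* $\sigma>0$ if the numbers
$$\nu_i=\mu_i+\lambda-\gamma_i-\sigma$$
are all at least $\sigma$ and have harmonic mean at least $\lambda+\sigma$. By continuity, some margin exists whenever $\mathsf H(\gamma)>\lambda$.

### 4.1 Description of the Algorithm

Each client runs Algorithm 1 locally, and the server averages the witnesses.

> **Algorithm 2: Federated training by averaging witnesses**
>
> **Input:** $(M_i,k_i)$-roundable sets $\mathcal Y_i$ such that $\gamma_i=(L_i+\lambda)/k_i$ has margin $\sigma$; counts $T,\tau$.
>
> Set $w^0=0$. For $t=0,\dots,T-1$:
>
> 1. **On clients:** run Algorithm 1 on $F_i(\cdot,w^t)$ with $\mathcal Y_i,M_i,\gamma_i,\nu_i,\tau$, obtaining $\hat x_i^t$ and $z_i^t$. Send $z_i^t$ and $F_i(\hat x_i^t,w^t)$.
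> 2. **On server:** record $J_t=\frac1n\sum_iF_i(\hat x_i^t,w^t)$ and broadcast $w^{t+1}=\frac1n\sum_iz_i^t$.
>
> **Output:** the models from the round with the smallest $J_t$.

For the sharp bounds we use $\mathcal Y_i=c_i^d$ and search over the codebooks $c_i$. Section 6.3 does this without an exponential dependence on $n$.

### 4.2 Convergence Results and Converses

**Theorem 2 (Precision region).**

*(a) Suppose all $r_i>6$ and $\mathsf H(\gamma)>\lambda$ for*
$$\gamma_i=\frac{\pi^2(L_i+\lambda)}{12(r_i-6)^2}.$$
*Then the profile is tractable. With margin $\sigma$, it suffices to use $O((1+\lambda/\sigma)\log(2K/\epsilon))$ rounds and $C\log^C(3nd)$ queries per client. Here $C$ depends only on $\epsilon$, $K$, $\bar L/\sigma$ and the largest finite $m_i$.*

*(b) Suppose $\mathsf H(\gamma)<\lambda$ for*
$$\gamma_i=\frac{\pi^2L_i}{12(r_i+1)^2}.$$
*Then the profile is intractable.*

A profile not excluded by (b) becomes tractable once each finite $r_i$ is raised above $\sqrt{1+\lambda/L_i}\,(r_i+1)+6$. The square-root factor costs at most half a bit when $\lambda\le L_i$.

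The next theorem covers every coupling strength. It treats one of the comparisons made experimentally in [1].

**Theorem 3 (Collaboration with resource-rich clients).** *Let $\mu_i=\mu$ and $L_i=L$ for all $i$, and let $\kappa=L/\mu$. Suppose a set $P$ of $\rho n\ge1$ clients is quantized with a common ratio $r$, and the others have full precision. Define*
$$\kappa_\rho=\kappa\,\frac{(L+\lambda)(\mu+\rho\lambda)}{(L+\rho\lambda)(\mu+\lambda)},\qquad r^*=\pi\sqrt{\kappa_\rho/12}.$$

*(a) If $r<r^*-1$, the profile is intractable.*

*(b) If $r>r^*\sqrt{1+\rho\lambda/L}+6$, it is tractable.*

*(c) If $m_i=2$ for all $i\in P$ and $r>\max\{r^*+6,28\}$, it is tractable.*

**Remark 1.** With $X=L\mu/\lambda+\rho\lambda$, we have $\kappa_\rho=\kappa(X+\rho L+\mu)/(X+L+\rho\mu)$. This equals $\kappa$ when $\rho=1$. It also tends to $\kappa$ as $\lambda\to0$ (local training) or $\lambda\to\infty$ (one shared model). Its minimum is at $\lambda=\sqrt{L\mu/\rho}$, where
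$$\sqrt{\kappa_\rho}=\frac{1+\sqrt{\rho\kappa}}{1+\sqrt{\rho/\kappa}}.$$
At this coupling, (a) and (b) place the threshold between $\pi\sqrt{\rho\kappa/12}-1$ and $\pi\sqrt{\rho\kappa/12}+7$, for all $m_i$. For large $\rho\kappa$, each quantized client therefore saves $\frac12\log_2(1/\rho)+o(1)$ bits. This holds even though the rich clients have full precision in the benchmark too.

The exponent $C$ in Theorem 2 grows with $1/\epsilon$ and with the number of centers. Taking $\mathcal Y_i=\mathcal Q_{m_i}$ removes the search altogether.

**Theorem 4 (Learning centers in polynomial time).**

*(a) Let $\mathcal Y_i=\mathcal Q_{m_i}$, with $k_i$ as in Theorem 1(ii) or (iii). Suppose $\gamma_i=(L_i+\lambda)/k_i$ has margin $\sigma$. Then Algorithm 2 returns an $\epsilon$-solution with*
$$T=O\big((1+\lambda/\sigma)\log(2K/\epsilon)\big),\qquad\tau=O\big((\bar L/\sigma)\log(2K/\epsilon)\big).$$

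*(b) There is an absolute constant $c>0$ with the following property. Let $n=1$, $\kappa=L_1/\mu_1\ge384$, $d\ge\kappa m$ and*
$$M\le c\,m\sqrt{\kappa\min\{\kappa,\log_2(2d/m)\}}.$$
*Then finding a $d^{-2}$-solution takes at least $\frac12e^{m/(192\kappa)}-1$ queries.*

For $n=1$ the objective does not depend on $\lambda$, so we may apply (a) with $\lambda=\mu_1$, $k=4\kappa$ and $\sigma=\mu_1/4$. The two bounds on $M$ then agree up to a constant factor. The query bound in (b) is superpolynomial when $m/(\kappa\log d)\to\infty$.

## 5 Proof of Theorem 1

We first prove a decrease property for the loop and then bound the rounding error.

### 5.1 Sufficient Decrease

Let $Y^0=x^0$. Let $Y^{t+1}$ equal $y^t$ with probability $\eta$ and $Y^t$ otherwise. Then $Y^t\in\mathcal Y$ has mean $x^t$, and $V_t=\operatorname{Var}Y^t$ satisfies
$$V_{t+1}=(1-\eta)V_t+\eta(1-\eta)\|y^t-x^t\|^2.$$
Put $\Phi_t=f(x^t)+\frac\gamma2V_t$. Smoothness and $L\eta+\gamma=\beta$ give
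$$\Phi_{t+1}\le(1-\eta)\Phi_t+\eta\Big[f(x^t)+\langle\nabla f(x^t),y^t-x^t\rangle+\frac\beta2\|y^t-x^t\|^2\Big].$$
The point $y^t$ minimizes the bracket over $\mathcal Y$. By strong convexity, the bracket is therefore at most $f(y)-\frac\nu2\|y-x^t\|^2$. Also,
$$\|y-z^{t+1}\|^2\le(1-\eta)\|y-z^t\|^2+\eta\|y-x^t\|^2.$$
Hence $E_t=\Phi_t+\frac\nu2\|y-z^t\|^2-f(y)$ satisfies $E_{t+1}\le(1-\eta)E_t$.

Since $\|x^0\|\le\|y\|$, expanding $f$ at $0$ gives $E_0\le2\|\nabla f(0)\|\|y\|+\frac52L\|y\|^2$. Therefore
$$f(x^\tau)+\frac\gamma2V_\tau+\frac\nu2\|y-z^\tau\|^2\le f(y)+e^{-\eta\tau}\Big(\frac{\|\nabla f(0)\|^2}L+4L\|y\|^2\Big).\tag{5}$$
This argument works in any Euclidean space and does not use roundability.

### 5.2 Bound on the Rounding Error

Let $u=x^\tau-\nabla f(x^\tau)/L$. Smoothness and (3) give
$$f(\hat x)\le f(x^\tau)+\frac L2\big(\|\hat x-u\|^2-\|x^\tau-u\|^2\big)\le f(x^\tau)+\frac\gamma2V_\tau.$$
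Together with (5), this proves (4).

Part (iii) is immediate. For (i) we use the following claim, proved in Appendix A.

**Claim 1.** *Let $N\ge2$ be an integer, $a=\pi/(2N)$ and $\chi=1-a\cot a$. Then $\chi\le\pi^2/(12N^2-3)$. There is a random function $x\mapsto Z_x$ on $[-1,1]$ whose realizations each take at most $N+3$ values other than $\pm1$, and which satisfies*
$$\mathbb EZ_x=x,\qquad\operatorname{Var}Z_x\le\chi(1-x^2),\qquad\operatorname{Var}(Z_x-Z_y)\le(2\pi a+20\chi)|x-y|.$$

Suppose a scalar random variable $W$ avoids an interval $(s,t)$ and has mean $x\in[s,t]$. Then $\mathbb E(W-s)(W-t)\ge0$, so
$$\operatorname{Var}W\ge(x-s)(t-x).\tag{6}$$

Given $Y\in c^d$, take $N=\lfloor r\rfloor-4$. Rescale the function of Claim 1 to each gap of $c$ and apply it to the coordinates of $\mathbb EY$. The result is unbiased and has at most $m+(m-1)(N+3)\le M$ values. By (6), its variance is at most $\chi\operatorname{Var}Y$. Since $\chi\le\pi^2/(12(r-6)^2)$, this proves (i).

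For (ii), the difficulty is that different atoms of $Y$ may use unrelated centers and assignments. We show that they may be assumed to share an ordering.

Fix $u$ and minimize the right side of (3), which equals
$$(1-1/k)\|u-\mathbb EY\|^2+\tfrac1k\mathbb E\|u-Y\|^2.$$
The minimum is attained. Indeed, $d+2$ atoms suffice by Carathéodory's theorem, and $\mathbb E\|Y\|^2$ is bounded along a minimizing sequence. Along a subsequence, each atom either converges or has vanishing weight and vanishing contribution to the mean. Dropping atoms of the latter kind cannot increase the limit.

Let $Y$ be a minimizer and put $g=u+(k-1)(u-\mathbb EY)$. Moving mass from an atom $y$ to $y'\in\mathcal Q_m$ changes the objective at rate $(\|g-y'\|^2-\|g-y\|^2)/k$. So every atom is a nearest point of $\mathcal Q_m$ to $g$.

In such a point, each $g_j$ is assigned to a nearest center, and each center is the mean of its cluster. There are no ties between distinct centers. Otherwise, reassigning a tied coordinate would give a nearest point in which the receiving center is not the mean of its cluster. Thus $y_j$ is a nondecreasing function of $g_j$. After sorting the coordinates by $g$, all atoms are nondecreasing, each with at most $m-1$ jumps.

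The average of $\lceil k\rceil$ independent copies of $Y$ now has at most $\lceil k\rceil(m-1)$ jumps and variance at most $\operatorname{Var}Y/k$. This proves the first bound in (ii), and also the second when $k\le\ell$. The remaining case is the next claim, proved in Appendix B.

**Claim 2.** *Let $Y\in\mathcal Q_m$ be finitely supported with nondecreasing atoms, where $m\le d$, and let $k\ge\ell$. Then some random $Z$ with at most $6m\sqrt{k\ell}$ distinct coordinates has $\mathbb EZ=\mathbb EY$ and $\operatorname{Var}Z\le\operatorname{Var}Y/k$.*

Theorem 1 follows. ∎

## 6 Proof of Theorem 2

Sections 6.1–6.3 prove (a), and Sections 6.4–6.5 prove (b).

### 6.1 A Grid of Candidate Centers

Put $R=\frac2{\underline\mu}\|(\nabla f_i(0))_i\|_n$ and $\delta=\sqrt\epsilon/(4K)$. One round suffices to compute $R$. Smoothness gives $\underline\mu^2R^2/4\le2\bar L\Delta$, so
$$\bar LR^2\le8K^2\Delta,\qquad\bar L\delta^2R^2\le\epsilon\Delta/2.\tag{7}$$
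Let $y^*$ attain OPT. Since $F(y^*)\le F(0)$, strong convexity gives $\|y^*\|_n\le R$. Define
$$\mathcal G=\{0\}\cup\big\{\pm\sqrt nR(1-\delta)^j:\ 0\le j\le\lceil\delta^{-1}\ln(\sqrt{nd}/\delta)\rceil\big\}.$$

Round each coordinate $t$ of $y^*$ toward zero to a point of $\mathcal G$, and call the result $y$. The error in that coordinate is at most $\delta\max\{|t|,R/\sqrt d\}$. Hence $\|y-y^*\|_n^2\le2\delta^2R^2$.

Equal coordinates stay equal, so the whole line through $y^*$ and $y$ lies in $\prod_i\mathcal Q_{m_i}$. The derivative of $F$ along this line therefore vanishes at $y^*$. Smoothness and (7) give
$$\|y\|_n\le R,\qquad F(y)\le\mathrm{OPT}+\epsilon\Delta/2.\tag{8}$$

### 6.2 Sufficient Decrease Due to $w$

Put $\theta=\sigma/(\lambda+\sigma)$ and
$$T=1+\Big\lceil\frac4\theta\ln\frac1\delta\Big\rceil,\qquad\tau=\Big\lceil\frac{\bar L}\sigma\ln\frac{26}{\delta^2}\Big\rceil.$$

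**Lemma 1.** *Let $y\in\prod_i\mathcal Y_i$ satisfy (8). Call round $t$ good if $J_t\le F(y)+\epsilon\Delta/2$. Then Algorithm 2 has a good round. This remains true if each server update before the first good round has an error of norm at most $\theta\delta R/4$.*

*Proof.* Let $d_t=\|w^t-\bar y\|$, so $d_0\le R$. Suppose $d_t\le R$, so that $\|w^t\|\le2R$.

Client $i$ uses $\eta\ge\sigma/\bar L$, and its gradient at zero is $\nabla f_i(0)-\lambda w^t$. The average error term in (4) is thus at most
$$e^{-\sigma\tau/\bar L}\big(\underline\mu R^2/2+8\lambda R^2+4\bar LR^2\big)\le\bar L\delta^2R^2/2\le\epsilon\Delta/4.$$
Averaging (4) over clients and using (2) gives
$$J_t+\frac1{2n}\sum_i\nu_i\|y_i-z_i^t\|^2\le F(y)+\frac\lambda2d_t^2+\frac{\epsilon\Delta}4.$$
If round $t$ is not good, it follows that
$$\frac1n\sum_i\nu_i\|y_i-z_i^t\|^2<\lambda d_t^2-\frac{\epsilon\Delta}2.\tag{9}$$
In particular $d_t>\delta R$, by (7). Cauchy–Schwarz and the margin condition give
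$$\|\bar z^t-\bar y\|^2\le\Big(\frac1n\sum_i\frac1{\nu_i}\Big)\lambda d_t^2\le(1-\theta)d_t^2.$$
Including the permitted error, we get $d_{t+1}\le(1-\theta/4)d_t$. If no round were good, induction would give $\delta R<d_{T-1}\le e^{-\theta(T-1)/4}R\le\delta R$, a contradiction. ∎

By (2) and (8), the models of a good round form an $\epsilon$-solution. So do any models with a smaller recorded value.

### 6.3 Searching over Centers with Many Clients

Let $m$ be the largest finite $m_i$. Each quantized client has at most $B=|\mathcal G|^m$ nonempty codebooks $c\subseteq\mathcal G$ of size at most $m_i$. Full-precision clients use $\mathcal Y_i=\mathbb R^d$.

The server keeps a list $W_t$ of candidate global models, starting from $W_0=\{0\}$. Round $t$ proceeds as follows.

1. For every $w\in W_t$, each client runs Algorithm 1 with each of its codebooks. It keeps all witnesses, and it keeps the model with the smallest $F_i(\cdot,w)$.
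2. The server samples $n_0=\lceil128T/(\theta^3\delta^2)\rceil$ clients uniformly with replacement.
3. For each $w$ and each choice of one witness per sampled client, it adds the average of those witnesses to $W_{t+1}$.

The output is the tuple with the smallest average recorded value over all $t$ and $w$. Since $|W_t|\le B^{n_0t}$, the cost is as stated in (a).

For correctness, take $y$ from Section 6.1. Follow the path through the lists on which each quantized client always uses the codebook of $y_i$. This path is a run of Algorithm 2 with $\bar z^t$ replaced by a sample mean.

In a round that is not good and has $d_t\le R$, inequality (9) gives $\|z^t-y\|_n^2\le\lambda R^2/\sigma$. Hence $\|z^t\|_n^2\le2R^2/\theta$. By Markov's inequality, the sampling error exceeds $\theta\delta R/4$ with conditional probability at most
$$\frac{32}{\theta^3\delta^2n_0}\le\frac1{4T}.$$
So Lemma 1 applies with probability at least $3/4$. Keeping each client's best model only lowers the recorded value. This proves (a).

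### 6.4 Hiding the Benchmark

**Lemma 2.** *Let $a=(a_1,\dots,a_n)\in(\mathbb R^d)^n$, let $\alpha\in\mathbb R^n_{\ge0}$ be nonzero, and let $v\in\mathbb R^d$ be random. Suppose that for some $\Lambda,\varsigma>0$ and $\xi\in(0,1)$:*

1. *$a_i+\alpha_iv\in\mathcal Q_{m_i}$ always, for every $i$;*
2. *$q_L(x-a)\ge\Lambda$ for all $x\in\prod_i\mathcal Q_{M_i}$;*
3. *$q_\mu(\alpha)\|v\|^2\le(1-\xi)\Lambda$ with probability at least $7/8$;*
4. *$\Pr[\langle p,v\rangle>t]\le\exp(-t^2/(2\varsigma^2\|p\|^2))$ for all $p\ne0$ and $t>0$.*

*Put $\alpha_L=\frac1n\sum_iL_i\alpha_i$. Then, on a family of instances with $\Delta\le q_L(a)/2$, achieving $F(\hat x)<\mathrm{OPT}+\xi\Lambda/4$ takes at least*
$$\frac12\exp\Big(\frac{\xi^2\Lambda\min_iL_i}{32\,n\,\alpha_L^2\,\varsigma^2}\Big)-n$$
*queries.*

*Proof.* For a compact convex set $\mathcal K\ni0$, let
$$h_{\mathcal K}(e)=\max_{p\in\mathcal K}\big\{\langle p,e\rangle-\tfrac12\|p\|^2\big\}.$$
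This function is convex, nonnegative and $1$-smooth, with gradient $\Pi_{\mathcal K}(e)$. So the losses
$$f_i(x)=\frac{\mu_i}2\|x-a_i\|^2+(L_i-\mu_i)h_{\mathcal K}(x-a_i)-\lambda\langle a_i-\bar a,x-a_i\rangle$$
satisfy A.1. Their linear terms cancel those of the coupling, and
$$F(a+e)-F(a)=\frac12q_\mu(e)+\frac1n\sum_i(L_i-\mu_i)h_{\mathcal K}(e_i).\tag{10}$$
Thus $a$ minimizes $F$, and $\Delta\le q_L(a)/2$.

Let $\mathcal B$ be the ball about $0$ with squared radius $R_0^2=n\Lambda/\min_iL_i$. For $\mathcal K=\mathcal B$, the quantity (10) equals $q_L(e)/2$ if all $\|e_i\|\le R_0$. Otherwise it is at least $\min_iL_iR_0^2/(2n)=\Lambda/2$. By condition 2, every admissible output therefore has value at least $F(a)+\Lambda/2$.

Put $t=\xi\Lambda/(4\alpha_L)$ and $\mathcal K_v=\{p\in\mathcal B:\langle p,v\rangle\le t\}$. Then $h_{\mathcal K_v}(\alpha_iv)\le\alpha_it$. On the event in condition 3, the instance with $\mathcal K=\mathcal K_v$ has
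$$\mathrm{OPT}\le F(a)+\Lambda/2-\xi\Lambda/4.$$

Consider an algorithm making at most $Q$ queries. Fix its randomness and run it on the instance with $\mathcal K=\mathcal B$. Its queries and its $n$ outputs do not depend on $v$. At any such point $x$ for client $i$, the two instances have the same value and gradient unless $\langle\Pi_{\mathcal B}(x-a_i),v\rangle>t$.

If this never occurs, the run on $\mathcal K_v$ is identical and its output has value at least $F(a)+\Lambda/2$. The success probability is thus at most $\frac18+(Q+n)\exp(-t^2/(2\varsigma^2R_0^2))$. Requiring this to be at least $3/4$ proves the lemma. ∎

### 6.5 Bound on the Distortion

We prove a stronger statement that also serves for Theorem 3. Part (b) is the case $D_i=L_i$.

**Lemma 3.** *Suppose $D_i\ge0$ and $q_L(e)\ge\frac1n\sum_iD_i\|e_i\|^2$ for all $e$. If $\mathsf H(\gamma)<\lambda$ for $\gamma_i=\pi^2D_i/(12(r_i+1)^2)$, then the profile is intractable.*

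*Proof.* We have
$$q_\mu(\alpha)-\frac1n\sum_i\gamma_i\alpha_i^2=\frac1n\sum_i(\mu_i+\lambda-\gamma_i)\alpha_i^2-\lambda\bar\alpha^2.$$
This is negative for some $\alpha\ge0$. If some $\mu_i+\lambda-\gamma_i\le0$, take the $i$-th unit vector. Otherwise take $\alpha_i=1/(\mu_i+\lambda-\gamma_i)$. Fix $\omega>0$ so small that
$$q_\mu(\alpha)<\Big(1-\frac{2\omega}\pi\Big)^2\frac1n\sum_i\gamma_i\alpha_i^2.\tag{11}$$

Let $\Theta$ have density $1/(C_\omega\sin^2\theta)$ on $[\omega,\pi-\omega]$, where $C_\omega$ normalizes it. Put $X=\cos\Theta$ and $V=\mathbb E(1-X^2)=(\pi-2\omega)/C_\omega$. For every subinterval $[\theta_1,\theta_2]$ of length $h$,
$$\min_z\int_{\theta_1}^{\theta_2}\frac{(\cos\theta-z)^2}{\sin^2\theta}\,d\theta=2\tan\frac h2-h\ge\frac{h^3}{12}.\tag{12}$$
To see this, let $I$ and $J$ be the integrals of $1/\sin^2\theta$ and $\cos\theta/\sin^2\theta$ over the interval. The minimum is $(I^2-J^2)/I-h$, and direct integration gives
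$$I=\frac{\sin h}{\sin\theta_1\sin\theta_2},\qquad(I+J)(I-J)=\frac{4\sin^2(h/2)}{\sin\theta_1\sin\theta_2}.$$

For a quantized client, let $G_i$ be uniform on $\{0,\dots,m_i-2\}$ and independent of $X$. For other clients put $G_i=0$. The support of $X+2G_i$ consists of $m_i-1$ intervals. A nearest-center quantizer with $M_i$ centers cuts them into at most $M_i+m_i-2=(m_i-1)(r_i+1)$ pieces. By (12) and convexity of $h^3$, its mean squared error is at least
$$\frac{(\pi-2\omega)^3}{12C_\omega(r_i+1)^2}=V\,\frac{(\pi-2\omega)^2}{12(r_i+1)^2}.\tag{13}$$

Fix a sequence $(x_j,g_{1j},\dots,g_{nj})_{j\ge1}$ in the support of $(X,G_1,\dots,G_n)$ whose empirical laws converge to the law of that vector. Let $S_j\in\{\pm1\}$ be independent with means $x_j$. For $j\le d$, set
$$a_{ij}=\alpha_i(x_j+2g_{ij}),\qquad v_j=S_j-x_j.$$

Condition 1 of Lemma 2 holds, because $S_j+2g_{ij}$ takes at most $m_i$ values. Condition 4 holds with $\varsigma=1$, by Hoeffding's inequality.

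Next, $\|v\|^2/d\to V$ in probability. The optimal $M_i$-center distortion is continuous under weak convergence on a compact interval, since the squared distance functions are uniformly Lipschitz there. So (13) gives
$$\liminf_{d\to\infty}\frac1d\min_{x\in\prod_i\mathcal Q_{M_i}}q_L(x-a)\ge V\Big(1-\frac{2\omega}\pi\Big)^2\frac1n\sum_i\gamma_i\alpha_i^2.$$
By (11), conditions 2 and 3 hold for all large $d$ with $\Lambda=\Lambda_0d$ and constants $\Lambda_0,\xi>0$. Since $\Delta=O(d)$, Lemma 2 gives $e^{\Omega(d)}$ queries at a fixed $\epsilon>0$. ∎

## 7 Proof of Theorem 3

### 7.1 Eliminating the Full-Precision Clients

For $t\in\{\mu,L\}$, put
$$A(t)=\frac{t(t+\lambda)}{t+\rho\lambda},\qquad B(t)=\frac{\rho\lambda(t+\lambda)}{t+\rho\lambda}.$$
Then $\kappa_\rho=A(L)/A(\mu)$, $A(t)+B(t)=t+\lambda$ and $B(L)\le B(\mu)$.

Fix $(e_i)_{i\in P}$, with mean $\bar e_P$. The form $q_t(e)=(t+\lambda)\|e\|_n^2-\lambda\|\bar e\|^2$ is minimized by setting $e_i=\frac{\rho\lambda}{t+\rho\lambda}\bar e_P$ for $i\notin P$. The minimum is
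$$\rho\Big[A(t)\operatorname*{avg}_{i\in P}\|e_i\|^2+\frac{B(t)}2\operatorname*{avg}_{i,i'\in P}\|e_i-e_{i'}\|^2\Big].\tag{14}$$

Suppose $\gamma_i=\gamma_0$ on $P$ and $\gamma_i=0$ elsewhere. Since
$$\frac\rho{B(\mu)}+\frac{1-\rho}{\mu+\lambda}=\frac1\lambda,$$
the difference $\mathsf H(\gamma)-\lambda$ has the sign of $A(\mu)-\gamma_0$.

By (14), Lemma 3 applies with $D_i=A(L)$ on $P$ and $D_i=0$ elsewhere. This proves (a). Theorem 2(a) proves (b), because $(L+\lambda)/A(L)=1+\rho\lambda/L$.

### 7.2 Correlated Rounding

For (c), rounding must also avoid increasing the second term of (14). We achieve this by giving all clients the same realization of the function in Claim 1. Take $N=\lfloor r\rfloor-4\ge24$. Then
$$2\pi a+20\chi\le0.45,\qquad\chi\kappa_\rho<1.$$

**Claim 3.** *Let $S,S'\in\{\pm1\}$ have any joint law, with means $p,p'$. For all $\alpha,\alpha'\ge0$,*
$$\operatorname{Var}(\alpha Z_p-\alpha'Z_{p'})\le0.9\operatorname{Var}(\alpha S-\alpha'S').$$

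*Proof.* Let $h=|p-p'|$. By (6), $\operatorname{Var}(S-S')\ge h(2-h)$. If $h\le1$, Claim 1 gives $\operatorname{Var}(Z_p-Z_{p'})\le0.45h$. If $h>1$, it gives
$$\operatorname{Var}(Z_p-Z_{p'})\le2\chi(2-p^2-p'^2)\le4\chi(2-h).$$
In both cases, $2\operatorname{Var}(Z_p-Z_{p'})\le0.9\operatorname{Var}(S-S')$.

By symmetry assume $\alpha\ge\alpha'$. Then
$$\begin{aligned}\operatorname{Var}(\alpha Z_p-\alpha'Z_{p'})&\le2(\alpha-\alpha')^2\operatorname{Var}Z_p+2\alpha'^2\operatorname{Var}(Z_p-Z_{p'})\\&\le0.9\big[(\alpha-\alpha')^2\operatorname{Var}S+\alpha'^2\operatorname{Var}(S-S')\big].\end{aligned}$$
The conditional mean $\mathbb E[S'\mid S]$ is affine in $S$ with slope at most one, so $\operatorname{Cov}(S,S-S')\ge0$. The bracket is therefore at most $\operatorname{Var}(\alpha S-\alpha'S')$. ∎

### 7.3 Overall Bound

Enumerate all tuples of codebooks $c_i=\{o_i\pm\alpha_i\}\subseteq\mathcal G$ for $i\in P$, with $\alpha_i\ge0$. For a fixed profile there are $\operatorname{polylog}d$ tuples. For each, let
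$$\mathcal Y=\prod_{i\in P}c_i^d\times\prod_{i\notin P}\mathbb R^d.$$

In the norm $\sqrt{q_\mu}$, the function $F$ is $1$-strongly convex and $\kappa$-smooth. Run the loop of Algorithm 1 on $F$ in this norm, with $\nu=0$ and $\gamma=\max\{0.9,\chi\kappa_\rho\}<1$. Projection onto $\mathcal Y$ splits into $d$ problems of fixed size.

One tuple of codebooks contains the point $y$ of (8). For that tuple, (7) bounds the last parenthesis in (5) by $2\Delta+32K^3\Delta$. After a number of steps independent of $d$, we obtain the mean $x$ of a random $Y\in\mathcal Y$ with
$$F(x)+\frac\gamma2\mathbb E\,q_\mu(Y-x)\le\mathrm{OPT}+\frac34\epsilon\Delta.\tag{15}$$

For $i\in P$, write $Y_{ij}=o_i+\alpha_iS_{ij}$ with $S_{ij}\in\{\pm1\}$, and let $p_{ij}=\mathbb ES_{ij}$. Set $\hat x_{ij}=o_i+\alpha_iZ_{p_{ij}}$. Each such model has at most $N+5\le M_i$ values. Write $e=\hat x-x$, and for $i\notin P$ set $e_i=\frac{\rho\lambda}{L+\rho\lambda}\bar e_P$.

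Then $\mathbb Ee=0$, and $q_L(e)$ equals (14) with $t=L$. Bound its first term by Claim 1. Bound its second term by Claim 3 and $B(L)\le B(\mu)$. Comparing with (14) for $t=\mu$ gives
$$\mathbb E\,q_L(e)\le\gamma\,\mathbb E\,q_\mu(Y-x).$$
Smoothness and (15) now give $\mathbb EF(\hat x)\le\mathrm{OPT}+\frac34\epsilon\Delta$.

Since $F\ge\mathrm{OPT}-\Delta$, Markov's inequality shows that $\hat x$ is an $\epsilon$-solution with probability at least $\epsilon/8$. Repeating the rounding $\lceil12/\epsilon\rceil$ times per tuple and keeping the best result proves (c). ∎

## 8 Proof of Theorem 4

Part (a) is Lemma 1 with $y=y^*$ and exact averaging.

For (b), normalize $\mu_1=1$ and $L_1=\kappa$. The hidden benchmark will now have random centers spread over many scales. Put
$$G=\lfloor m/2\rfloor,\qquad b=\lceil\sqrt\kappa\rceil,\qquad s=\Big\lfloor\min\Big\{\frac\kappa{384},\ \frac15\log_2\frac dm\Big\}\Big\rfloor\ge1.$$
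For a small enough absolute $c$, the hypothesis implies $M\le G\sqrt{\kappa s}/20$.

**The benchmark.** Form groups $g=0,\dots,G-1$ of coordinates. Each group consists of consecutive blocks of sizes $n_j=b4^j$, for $j=1,\dots,s$. This uses at most $\frac43m(d/m)^{9/10}\le d$ coordinates. The remaining coordinates are set to zero.

Independently in each group, choose a uniform block $J$ and then a uniform position in it. Let $Y$ equal $g+2^{-J}$ from the start of the group through that position, and $g$ afterwards. Then $Y\in\mathcal Q_m$.

Put $a=\mathbb EY$ and $v=Y-a$. Within a group, both $Y-g$ and its mean are nonnegative and have squared norm at most $4b/3$. So the part of $v$ in each group has squared norm at most $3b$. Hence $\|v\|^2\le3Gb$, and Hoeffding's inequality gives condition 4 of Lemma 2 with $\varsigma^2=3b$.

**The distortion.** On block $j$, the entries of $a$ form an arithmetic progression with step $2^{-j}/(sn_j)$. Different blocks occupy disjoint intervals of values. An optimal $M$-center quantizer therefore cuts the $Gs$ blocks into at most $\bar N=1+M/(Gs)$ pieces each, on average. Our parameters give
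$$s\bar N^2\le2s+\frac{2M^2}{G^2s}\le\frac\kappa{96},$$
and in particular $\bar N\le b$.

A progression with $t$ terms and step $h$ has total squared deviation $h^2(t^3-t)/12$ from its mean. So a block cut into $N$ pieces contributes at least $\frac b{12s^2}(N^{-2}-n_j^{-2})$. By Jensen's inequality,
$$\operatorname{dist}(a,\mathcal Q_M)^2\ge\frac{Gb}{12s}\Big(\frac1{\bar N^2}-\frac1{16b^2}\Big)\ge\frac{Gb}{16s\bar N^2}\ge\frac{6Gb}\kappa.$$

**The query bound.** Lemma 2 applies with $\alpha=1$, $\Lambda=6Gb$ and $\xi=1/2$. Its exponent is $G/(64\kappa)\ge m/(192\kappa)$. Finally $\Delta\le\kappa dG^2/2$, so $d^{-2}\Delta\le G/2<\xi\Lambda/4$. ∎

## 9 Conclusion

For strongly convex losses, a number of extra bits that depends on neither the dimension nor the accuracy makes quantized personalization globally solvable. The requirement is collective: each client spends part of its curvature on rounding, and the harmonic mean of what remains must exceed the coupling strength. This gives a rigorous sense in which resource-rich clients help resource-poor ones, and shows that the help requires both collaboration and personalization. Under strong coupling, the exact boundary remains open for unequal ratios and for benchmarks with more than two centers.

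## Appendix A: Omitted Details from Section 5 – Proof of Claim 1

The partial fraction expansion of the cotangent gives $\chi=\sum_{j\ge1}2a^2/(j^2\pi^2-a^2)$. Hence
$$\frac{a^2}3\le\chi\le\frac{a^2/3}{1-a^2/\pi^2}=\frac{\pi^2}{12N^2-3}.$$

Let $U$ be uniform on $[-a,a]$, and put
$$\psi=\mathbb E\cos U=\frac{\sin a}a\ge\frac2\pi,\qquad v_1=\frac{\mathbb E\sin^2U}{\psi^2},\qquad v_2=\frac{\operatorname{Var}\cos U}{\psi^2}.$$
Since $\mathbb E\cos2U=\psi\cos a$, we have $v_1-v_2=\chi$. Let $b=\sqrt{\chi/v_1}<1$ and $g=(1-b)/2$. Then
$$v_2\le\frac{\pi^2}4\,\mathbb E\frac{U^4}4=\frac{\pi^2a^4}{80}\le2\chi^2,\qquad\text{so}\qquad g\le\frac{1-b^2}2=\frac{v_2}{2v_1}\le\chi.$$

**The interval $[-b,b]$.** Write $x=b\cos\theta$ with $\theta\in[0,\pi]$. Let $\phi$ be the point of $U+2a\mathbb Z$ in $[\theta-a,\theta+a)$, and set $Z_x=(b/\psi)\cos\phi$. This uses at most $N+1$ values.

The offset $\phi-\theta$ is uniform on $[-a,a)$, and its sine and cosine are uncorrelated. Thus $\mathbb EZ_x=x$ and
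$$\operatorname{Var}Z_x=b^2(v_1\sin^2\theta+v_2\cos^2\theta)=\chi(1-x^2).$$

When $\theta$ increases through a switching point $\theta_0\in[0,\pi]$, the value $\cos\phi$ drops by $2\sin\theta_0\sin a\ge0$. So $Z_x$ is nondecreasing in $x$. Also $|Z_x-x|\le2ab/\psi\le\pi a$.

For $x<y$, the difference $Z_y-Z_x$ therefore lies in $[0,\,y-x+2\pi a]$ and has mean $y-x$. Its variance is at most $2\pi a(y-x)$.

**The ends.** We treat $[b,1]$; the other end is symmetric. Set $Z_{1-g}=1-g$ and $Z_1=1$. Let $U'$ be uniform on $(0,1)$ and independent of $U$. For consecutive nodes $u<u'$ among $b,1-g,1$ and $x=(1-t)u+tu'$, put $Z_x=Z_{u'}$ if $U'<t$, and $Z_x=Z_u$ otherwise. Apart from $\pm1$, the two ends add only the values $\pm(1-g)$.

This extension is unbiased, and
$$\operatorname{Var}Z_x=(1-t)\operatorname{Var}Z_u+t\operatorname{Var}Z_{u'}+t(1-t)g^2.$$
One of the two nodes is $1-g$. The variance there is zero, while the permitted variance is $\chi(1-(1-g)^2)\ge g^2$. Concavity of $\chi(1-x^2)$ then gives the variance bound.

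For $x,y\in[u,u']$, using $1-b^2\le4g$,
$$\mathbb E(Z_x-Z_y)^2\le\frac{|x-y|}g\,(4\chi g+g^2)\le5\chi|x-y|.$$

Finally, split an arbitrary increment across the five intervals of the construction. The triangle inequality for standard deviations and Cauchy–Schwarz give $\operatorname{Var}(Z_x-Z_y)\le(2\pi a+20\chi)|x-y|$. ∎

## Appendix B: Omitted Details from Section 5 – Proof of Claim 2

Let $x=\mathbb EY$ and $V=\operatorname{Var}Y$. We may assume $V>0$. Choose an atom $y^0$ with $\|y^0-x\|^2\le V$, so that $\mathbb E\|Y-y^0\|^2\le2V$.

Partition $\{1,\dots,d\}$ into exactly $m$ intervals on which $y^0$ is constant. Let $\mathcal E\subseteq\{0,\dots,d\}$ be the set of cut points, including $0$ and $d$, where cut point $j$ separates coordinates $j$ and $j+1$. Define
$$\varphi(j)=\sqrt{\operatorname{dist}(j,\mathcal E)},\qquad\Omega(z)=\sum_{j=1}^{d-1}\varphi(j)(z_{j+1}-z_j).$$
The functional $\Omega$ is linear, and $\Omega(y^0)=0$.

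The vector $Y-y^0$ is constant on at most $2m$ intervals $(s,t]$. By summation by parts, each interval contributes its value times $\varphi(s)-\varphi(t)$ to $\Omega(Y-y^0)$. Since $|\varphi(s)-\varphi(t)|\le\sqrt{t-s}$, Cauchy–Schwarz gives
$$\Omega(x)=\mathbb E\,\Omega(Y-y^0)\le\sqrt{2m}\;\mathbb E\|Y-y^0\|\le2\sqrt{mV}.$$

Refine the partition by cutting each interval at its midpoint, rounded down, and at every $j$ whose distance from $\mathcal E$ is one of $1,2,4,\dots$. An interval of length $t$ yields at most $2\log_2(2t)$ blocks. By Jensen's inequality there are at most $2m\ell$ blocks in total.

If coordinates $j$ and $j+1$ lie in the same block $I$, then $\operatorname{dist}(j,\mathcal E)\ge|I|$. Put $e_I=\sqrt{|I|}\,(\max_Ix-\min_Ix)$. Since $x$ is nondecreasing,
$$\sum_Ie_I\le\Omega(x)\le2\sqrt{mV}.$$

Let $h=\sqrt{2V/(km\ell)}$. In block $I$, take $\lceil e_I/h\rceil+1$ equally spaced values spanning the range of $x$. Round each coordinate without bias to one of its two neighboring values.

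Each block contributes variance at most $h^2/4$, so the total variance is at most $V/k$. Because $k\ge\ell$, the number of values is at most
$$\frac{2\sqrt{mV}}h+4m\ell=m\sqrt{2k\ell}+4m\ell\le6m\sqrt{k\ell}.\qquad∎$$
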